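# Fluctuations of the mutual information for random mixed fermionic Gaussian quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average mutual information of a Haar random fermionic Gaussian state with prescribed spectrum was computed by Hackl, Kieburg and Maldonado, who left its fluctuations open. We determine all joint moments of the spectra of disjoint subsystems and obtain the variance of the mutual information as an exact series, for every system size and every spectrum. We then bound the total variation distance between the standardised mutual information and a Gaussian. The bound is $\mathcal O(1/N)$ in the number of modes $N$ if both subsystem fractions and the mean squared singular value of the complex structure stay away from zero. Pure modes and degeneracies are allowed. When the spectrum has a limiting distribution, we compute the limiting variance for a finite subsystem and for subsystems proportional to $N$. In the latter regime we also find the joint Gaussian law of the entropies of finitely many, possibly overlapping, subsystems.

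## 1. Introduction

Since the work of Page [1], ensemble averages of entropies have served as reference values for the correlations in complex quantum systems, see the review [2]. Comparing a single state with such a value requires the size and the distribution of the fluctuations around it.

For pure fermionic Gaussian states, the limiting variance of the entanglement entropy was found in [3] and the variance at finite size in [4]. Large deviations for a number-conserving pure ensemble were studied in [5]. These works rely on a single Jacobi ensemble, which describes both halves of a pure state. Mixed Gaussian states with a fixed spectrum were treated by Hackl, Kieburg and Maldonado [6]. Building on [7], they derived the spectral statistics of one subsystem and the average mutual information, at finite size and in the thermodynamic limit. They named the variance as an open challenge, because it involves the joint law of two different spectra.

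General results of random matrix theory answer this question only in part. Real second order freeness [8, 9] yields Gaussian limits for polynomial observables, without a rate; see [10] for related results on sums of matrices. Rates of order $1/N$ are known for smooth linear statistics of classical ensembles and $\beta$-ensembles [11, 12]. The mutual information, however, depends on two correlated blocks, and the entropy function has a divergent derivative at a point which their spectra can reach.

In the present work, we extend the results of [6] from the mean to the distribution. There are three main results.

- For arbitrary sizes and spectra, Eq. (11) gives all joint spectral moments of disjoint subsystems, and Eq. (16) gives the variance of the mutual information.
- For $N\ge4$ modes, every bipartition and every state that is not maximally mixed, Eqs. (22) and (23) bound the standard deviation from both sides and the distance to a Gaussian from above. The constants are absolute.
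- For spectra with a weak limit, Eqs. (38) and (42) give the limiting variance in the two thermodynamic regimes considered in [6].

The article is organised as follows. Sec. 2 introduces the ensemble. The joint moments are derived in Sec. 3 and applied to the variance in Sec. 4, together with two examples. Sec. 5 contains the Gaussian approximation. In Sec. 6, we take the thermodynamic limits and evaluate the case of maximal degeneracy in closed form. Sec. 7 summarises the results and lists open questions.

## 2. Mutual information of mixed Gaussian states

A fermionic Gaussian state of $N$ modes is described by its complex structure $J$, a real antisymmetric matrix of dimension $D=2N$ with singular values $y_1,\dots,y_N\in[0,1]$. The ensemble of [6] is

$$H=\mathrm iJ=M\,\mathrm{diag}(y_1\tau_2,\dots,y_N\tau_2)M^T,\tag{1}$$

where $y$ is fixed, $\tau_2$ is the second Pauli matrix and $M\in\mathrm O(D)$ is Haar distributed. Thus $H=H^\dagger=-H^T$ has the eigenvalues $\pm y_k$. We write

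$$y_*=\max_ky_k,\qquad \mu_N=\frac1D\sum_k(\delta_{y_k}+\delta_{-y_k}),\qquad m_j=\frac1N\sum_ky_k^j .$$

A subsystem $A$ of $N_A$ modes corresponds to a coordinate projector $P_A$ of rank $2N_A$. The diagonal block $H_A$ has eigenvalues $\pm x_{A,j}$, and the von Neumann entropy is

$$S_A=\sum_{j=1}^{N_A}s(x_{A,j}),\qquad s(x)=-\sum_\pm\frac{1\pm x}2\log\frac{1\pm x}2 .\tag{2}$$

With $B$ the complement of $A$, the mutual information is

$$I_{AB}=S_A+S_B-\sum_ks(y_k).\tag{3}$$

We assume $1\le N_A\le N-1$ and set $f=N_A/N$.

The two representations

$$s(x)=\log2-\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}=\log2+\frac12\int_1^\infty\log\Big(1-\frac{x^2}{z^2}\Big)\mathrm dz\tag{4}$$

hold on $[-1,1]$. The first is suited to exact computations. The second gives

$$S_A=N_A\log2+\frac12\int_1^\infty\Lambda_A(z)\,\mathrm dz,\qquad \Lambda_A(z)=\log\det\Big(1-\frac{H_A}z\Big)=-\sum_{k\ge1}\frac{\operatorname{Tr}(P_AH)^{2k}}{2kz^{2k}} .\tag{5}$$

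Averages are denoted by $\langle\cdot\rangle$. For a matrix, $\|X\|$ is the operator norm and $|X|$ the Hilbert–Schmidt norm. For a random scalar or matrix we put $\|X\|_2=\langle|X|^2\rangle^{1/2}$. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

We also need the centred projector $P_A^\circ=P_A-f$. The matrix $Y=M^TP_A^\circ M$ is symmetric, traceless and orthogonally invariant, with $|Y|^2=Df(1-f)$. These properties force

$$\langle Y_{ij}Y_{kl}\rangle=\gamma\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2D\delta_{ij}\delta_{kl}\Big),\qquad\gamma=\frac{Df(1-f)}{(D-1)(D+2)} .\tag{6}$$

## 3. Diagonal blocks of antisymmetric matrices and their joint statistics

In subsection 3.1, we pass from one block to several blocks with the help of Schur polynomials. Subsection 3.2 evaluates the products that enter a covariance. The standard facts on symmetric functions can be found in [14, Ch. I].

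### 3.1. Joint moments

For distinct $y_k$ and $l=N-m\ge1$, the singular values of one block of $m$ modes have the density [6, Eq. (25)]

$$p(x|y)=\frac{\Delta_m(x^2)}{m!\,\Delta_N(y^2)}\prod_{j=0}^{m-1}\frac{(2l+2j)!}{(2j)!(2l-1)!}\;\det\begin{bmatrix}y_k^{2a-2}\\ (y_k-x_b)_+^{2l-1}\end{bmatrix}_{a\le l,\ b\le m,\ k\le N},\tag{7}$$

where $\Delta$ is the Vandermonde determinant. Let $\chi_\lambda$ be the Schur function of a partition $\lambda$, and define

$$[m]_\lambda=\prod_{(i,j)\in\lambda}(2m+2j-2i)(2m+2j-2i-1).\tag{8}$$

This equals $\prod_{i=1}^m(2\lambda_i+2m-2i)!/(2m-2i)!$ if $\lambda$ has at most $m$ rows, and it vanishes otherwise.

We insert $\chi_\lambda(x^2)\Delta_m(x^2)=\det[x_b^{2(\lambda_{m-j}+j)}]$, with $j=0,\dots,m-1$, into (7). Andréief's identity and

$$\int_0^yx^{2n}(y-x)^{2l-1}\mathrm dx=\frac{(2n)!(2l-1)!}{(2n+2l)!}y^{2n+2l}$$

then give, for $\lambda$ with at most $N$ rows,

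$$\langle\chi_\lambda(x^2)\rangle=\frac{[m]_\lambda}{[N]_\lambda}\chi_\lambda(y^2).\tag{9}$$

By continuity this holds for all $y$.

Next, we apply (9) to $J\oplus0$ in dimension $2N'$ and send $N'\to\infty$. A $D\times2m$ corner of the Haar matrix, multiplied by $\sqrt{2N'}$, converges in all moments to a real standard Gaussian matrix $G$. Moreover $[N']_\lambda\sim(2N')^{2|\lambda|}$. Hence, for fixed $J$ and $m\le N$, the singular values $\tilde x$ of $G^TJG$ satisfy

$$\langle\chi_\lambda(\tilde x^2)\rangle_G=[m]_\lambda\,\chi_\lambda(y^2).\tag{10}$$

Such products were analysed in [7]. We use them in the way Wishart matrices are used in the theory of zonal polynomials [15].

Let $\mathcal E$ be the linear functional on symmetric functions given by $\mathcal E(\chi_\kappa)=\chi_\kappa(y^2)/[N]_\kappa$, and by zero if $\kappa$ has more than $N$ rows. **For every $y\in[0,1]^N$, all disjoint subsystems $A_1,\dots,A_L$ and all partitions $\lambda^1,\dots,\lambda^L$, we claim that**

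$$\Big\langle\prod_{j=1}^L\chi_{\lambda^j}(x_{A_j}^2)\Big\rangle=\prod_{j=1}^L[N_{A_j}]_{\lambda^j}\ \mathcal E\Big(\prod_{j=1}^L\chi_{\lambda^j}\Big).\tag{11}$$

The right side is a finite sum by the Littlewood–Richardson rule.

To prove this, note that the left side is a symmetric polynomial in $y_1^2,\dots,y_N^2$, say $\sum_\kappa a_\kappa\chi_\kappa(y^2)$. We replace $J$ by $G^TJG$ with a square Gaussian matrix $G$ and average in two ways.

First, $G^TJG$ is orthogonally invariant. Conditioning on its singular values and using (10) gives $\sum_\kappa a_\kappa[N]_\kappa\chi_\kappa(y^2)$. Second, its diagonal blocks involve disjoint columns of $G$ and are independent. Thus (10) also gives $\prod_j[N_{A_j}]_{\lambda^j}\chi_{\lambda^j}(y^2)$. Comparing the coefficients of $\chi_\kappa(y^2)$ proves (11).

The singular values are bounded, so (11) determines their joint law.

### 3.2. Products of two hooks

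In Frobenius notation, the power sums are $p_k=\sum_{a+b=k-1}(-1)^b\chi_{(a|b)}$. Covariances therefore require products of two hooks. Let $\mathcal F$ be a linear functional with $\mathcal F(1)=1$, $\mathcal F(\chi_{(a|b)})=g_{ab}$ and

$$\mathcal F\big(\chi_{(a|b)}\chi_{(a'|b')}-\chi_{(a|b')}\chi_{(a'|b)}\big)=g_{ab}g_{a'b'}-g_{ab'}g_{a'b}.\tag{12}$$

This is the Giambelli compatibility of [16]. Both $\mathcal E$ and $\chi_\kappa\mapsto[m]_\kappa\mathcal E(\chi_\kappa)$ satisfy it. Indeed, by Giambelli's formula the argument in (12) is zero or, up to a sign, $\chi_{(a,a'|b,b')}$, and (8) factorises over the arms and legs of the diagonal boxes.

Put $r_{00}=1$ and otherwise $r_{ab}=g_{a-1,b}+g_{a,b-1}$, where terms with a negative index vanish. Then $\mathcal C_{ab,a'b'}[g]=\mathcal F(\chi_{(a|b)}\chi_{(a'|b')})-g_{ab}g_{a'b'}$ is given by

$$\mathcal C_{ab,a'b'}[g]=\sum_{i=0}^{a'}\sum_{j=0}^{b'}\big(r_{a+1+i,\,b+1+j}\,r_{a'-i,\,b'-j}-r_{a+1+i,\,b'-j}\,r_{a'-i,\,b+1+j}\big).\tag{13}$$

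To see this, we follow [16] and consider the formal series

$$\mathcal R(u,v)=\prod_j\frac{1+v\xi_j}{1-u\xi_j}=1+(u+v)\sum_{a,b}\chi_{(a|b)}(\xi)u^av^b,\qquad r(u,v)=\mathcal F\mathcal R(u,v)=\sum_{a,b}r_{ab}u^av^b .$$

The product form implies

$$\mathcal R(u_1,v_1)\mathcal R(u_2,v_2)\det\Big[\frac1{u_i+v_j}\Big]=\det\Big[\frac{\mathcal R(u_i,v_j)}{u_i+v_j}\Big].$$

By (12), applying $\mathcal F$ replaces $\mathcal R$ by $r$ on the right. We clear the denominators and use $(u_1+v_2)(u_2+v_1)-(u_1+v_1)(u_2+v_2)=(u_1-u_2)(v_1-v_2)$. This yields

$$\sum\mathcal C_{ab,a'b'}[g]\,u_1^av_1^bu_2^{a'}v_2^{b'}=\frac{r(u_1,v_1)r(u_2,v_2)-r(u_1,v_2)r(u_2,v_1)}{(u_1-u_2)(v_1-v_2)} .\tag{14}$$

Expanding the denominator in $u_2/u_1$ and $v_2/v_1$ gives (13).

## 4. Variance for finite systems

### 4.1. An exact series

For $b<m$ we have $[m]_{(a|b)}=(2m+2a)!/(2m-2b-2)!$. We define the arrays

$$g_{ab}=\mathcal E(\chi_{(a|b)}),\qquad g^A_{ab}=[N_A]_{(a|b)}\,g_{ab},\qquad g^B_{ab}=[N_B]_{(a|b)}\,g_{ab}.\tag{15}$$

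By (9), two hooks evaluated in block $A$ have covariance $\mathcal C[g^A]$, and likewise for $B$. By (11), a hook in $A$ and a hook in $B$ have covariance $[N_A]_{(a|b)}[N_B]_{(a'|b')}\mathcal C[g]$. Combining this with (4), **we obtain for all $N_A,N_B\ge1$ and all $y\in[0,1]^N$**

$$\begin{aligned}\operatorname{Var}I_{AB}=\sum_{k,l\ge1}\ &\sum_{\substack{a+b=k-1\\ a'+b'=l-1}}\frac{(-1)^{b+b'}}{4kl(2k-1)(2l-1)}\\ &\times\Big(\mathcal C_{ab,a'b'}[g^A]+\mathcal C_{ab,a'b'}[g^B]+2[N_A]_{(a|b)}[N_B]_{(a'|b')}\,\mathcal C_{ab,a'b'}[g]\Big).\end{aligned}\tag{16}$$

The finite inner sum is performed first. The outer series then converges absolutely, because $0\le p_k\le N$ in each block.

### 4.2. Example 1: States close to maximal mixing

For small $y$, the leading term of $I_{AB}$ is

$$I_2=\frac14\operatorname{Tr}\big(H^2-\widehat H^2\big)=\frac12(Nm_2-p),\qquad\widehat H=H_A\oplus H_B,\qquad p=p_1(x_A^2)+p_1(x_B^2).\tag{17}$$

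We compute its variance for arbitrary $y$, since it will control the full variance. Eq. (11) gives $\langle p\rangle=Nm_2([N_A]_{(1)}+[N_B]_{(1)})/[N]_{(1)}$ and

$$\langle p^2\rangle=\sum_{\lambda=(2),(1,1)}\frac{[N_A]_\lambda+[N_B]_\lambda+2[N_A]_{(1)}[N_B]_{(1)}}{[N]_\lambda}\chi_\lambda(y^2).\tag{18}$$

The two Schur polynomials equal $(N^2m_2^2\pm Nm_4)/2$. With $d=2N_A$ and $d'=2N_B$, collecting terms leads to

$$\operatorname{Var}I_2=\frac{dd'}{(D^2-1)(D-3)}\left[\frac{(2D-1)(d-d')^2+(D-2)(D-8)}{4(D^2-4)}(m_4-m_2^2)+\frac{(d-1)(d'-1)}{D-1}m_2^2\right].\tag{19}$$

This suggests the scale $\nu\ge0$ defined by

$$\nu^2=f(1-f)(1-2f)^2(m_4-m_2^2)+f^2(1-f)^2m_2^2 .\tag{20}$$

For $N\ge4$, all contributions to (19) are non-negative. Those containing $(d-d')^2$ and $(d-1)(d'-1)$ are comparable to the two terms of (20). The remaining one is at most $Cf(1-f)(m_4-m_2^2)/N$. It is absorbed by the first term of (20) if $|1-2f|\ge1/2$, and by the second otherwise, since $m_4\le Nm_2^2$. Therefore

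$$c\nu^2\le\operatorname{Var}I_2\le C\nu^2\qquad(N\ge4).\tag{21}$$

### 4.3. Example 2: Two modes

For $N=2$, formula (19) can be checked directly. Under $\mathrm{SO}(4)$, the self-dual and anti-self-dual parts of $J$ rotate independently. Hence $x_{A,B}=|(y_1+y_2)\xi\pm(y_1-y_2)\xi'|/2$, with $\xi,\xi'$ independent and uniform on $[-1,1]$. From $\operatorname{Var}\xi^2=4/45$ we find

$$\operatorname{Var}I_2=\frac{y_1^4+6y_1^2y_2^2+y_2^4}{90},$$

in agreement with (19).

## 5. Gaussian approximation

For a non-constant random variable $F$, let $\mathrm d_{\rm G}(F)$ be the total variation distance between the law of $(F-\langle F\rangle)/\sqrt{\operatorname{Var}F}$ and the standard normal law. For $y\ne0$ we define

$$\varepsilon=\nu/y_*^2,\qquad\ell=1-\log\max(\varepsilon,1-y_*).$$

From (20) we get $1/(2N^2)\le\varepsilon\le1/2$, so that $\ell\le C\log N$.

**There are absolute constants $c,C>0$ such that for all $N\ge4$, all $1\le N_A\le N-1$ and all $y\in[0,1]^N\setminus\{0\}$,**

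$$c\,\nu\le\sqrt{\operatorname{Var}I_{AB}}\le C\ell\,\nu,\tag{22}$$

$$\mathrm d_{\rm G}(I_{AB})\le\frac{C\ell^2}{N\varepsilon}.\tag{23}$$

Since $\varepsilon\ge f(1-f)m_2$, the distance is $\mathcal O(1/N)$ whenever $f(1-f)m_2$ is bounded away from zero.

The proof occupies this section. We derive a criterion for normality in subsection 5.1 and bound the derivatives of the entropy in subsection 5.2. In subsection 5.3, we compare $I_{AB}$ with $I_2$.

We may assume $y_*<1$, so that the entropies are smooth in $M$. The case $y_*=1$ follows by replacing $y$ with $ty$ and letting $t\uparrow1$. In this limit $\varepsilon$ is fixed, the entropies converge uniformly, and the total variation distance is lower semicontinuous. We may also take $M\in\mathrm{SO}(D)$, because changing the sign of one coordinate preserves all block spectra.

### 5.1. A criterion on the orthogonal group

We adapt Chatterjee's second order Poincaré inequality [13] so that the Hessian may have some large eigenvalues.

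For real antisymmetric $K$, let $\partial_KF(M)=\frac{\mathrm d}{\mathrm dt}F(e^{tK}M)|_{t=0}=K\cdot\nabla F$, where $K\cdot K'=\operatorname{Tr}K^TK'$. With an orthonormal basis $X_a$, the Laplacian $\mathcal L=\sum_a\partial_{X_a}^2$ commutes with every $\partial_K$. We put $F_t=e^{t\mathcal L}F$ and $\omega=(D-2)/4$. Then

$$|\nabla F_t|\le e^{-\omega t}e^{t\mathcal L}|\nabla F|,\qquad\|\nabla F_t\|\le e^{-\omega t}e^{t\mathcal L}\|\nabla F\| .\tag{24}$$

The first inequality is the Bakry–Émery bound [17]. The usual parallel transport argument gives both, as we now recall.

Fix $K$, and set $K_U=UKU^T$ and $\Phi_F(M,U)=\partial_{K_U}F(M)$ for $U\in\mathrm{SO}(D)$. Let $\widehat{\mathcal L}$ be the sum of the squared generators of the flows $(M,U)\mapsto(e^{tX_a}M,e^{tX_a/2}U)$. Then

$$\widehat{\mathcal L}\Phi_F=\Phi_{\mathcal LF}+\sum_a\partial_{X_a}\partial_{[X_a,K_U]}F+\frac14\sum_a\partial_{[X_a,[X_a,K_U]]}F .$$

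Since $\sum_a[X_a,[X_a,K]]=-4\omega K$, the last term is $-\omega\Phi_F$. The middle term is $2\omega\Phi_F$, because $X_b\cdot[X_a,K]$ is antisymmetric in $a,b$ and $[\partial_X,\partial_{X'}]=-\partial_{[X,X']}$. Thus $e^{t\widehat{\mathcal L}}\Phi_F=e^{\omega t}\Phi_{F_t}$. For the corresponding diffusion started at $(M,1)$, this reads

$$\nabla F_t(M)=e^{-\omega t}\,\mathbb E\,[U_t^T\nabla F(M_t)U_t].$$

Taking either norm proves (24).

For $\tau=\int_0^\infty\nabla F\cdot\nabla F_t\,\mathrm dt$, integration by parts gives $\operatorname{Cov}(F,\phi(F))=\langle\tau\phi'(F)\rangle$. In particular, we have the Poincaré inequality

$$\operatorname{Var}F=\langle\tau\rangle\le\|\nabla F\|_2^2/\omega .\tag{25}$$

Stein's lemma [18] bounds the total variation distance of a variable $W$ from the standard normal law by the supremum of $|\langle\phi'(W)-W\phi(W)\rangle|$ over $|\phi'|\le2$. Hence $\mathrm d_{\rm G}(F)\le2\sqrt{\operatorname{Var}\tau}/\operatorname{Var}F$.

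Suppose now that there are constants $\alpha,\beta$ and a function $h(M)\ge0$ such that, for all $M$ and $K$,

$$\|\nabla F\|\le\beta,\qquad|\nabla\partial_KF|\le\alpha|K|+h\|K\| .\tag{26}$$

The product rule gives

$$\nabla(\nabla F\cdot\nabla F_t)=(\nabla\partial_KF)\big|_{K=\nabla F_t}+(\nabla e^{t\mathcal L}\partial_KF)\big|_{K=\nabla F},$$

where $K$ is held fixed under all derivatives and under $e^{t\mathcal L}$. By (24) and (26), each term has $L^2$ norm at most $e^{-\omega t}(\alpha\|\nabla F\|_2+\beta\|h\|_2)$. We integrate over $t$ and apply (25) to $\tau$. This yields the criterion

$$\mathrm d_{\rm G}(F)\le\frac{4\,(\alpha\|\nabla F\|_2+\beta\|h\|_2)}{\omega^{3/2}\operatorname{Var}F} .\tag{27}$$

### 5.2. Derivatives of the von Neumann entropy

Let $Z=MZ_0M^T$ be Hermitian with $0<Z\le1$, and let $P$ be a coordinate projector. We denote the corresponding block by $Z_P$, and its inverse, padded with zeros, by $R$. For $\Lambda=\log\det Z_P$ we have

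$$\partial_K\Lambda=\operatorname{Tr}K[Z,R],\qquad\partial_{K'}\partial_K\Lambda=\operatorname{Tr}R[K,[K',Z]]-\operatorname{Tr}R[K',Z]R[K,Z].$$

The identity $RZR=R$ implies $\|ZRZ\|\le1$ and $(RZ)(RZ)^\dagger\le R$.

Expanding the second derivative gives eight traces. Six contain $K$, $K'$, $R$ and one factor $Z$ or $ZRZ$. The other two are $\operatorname{Tr}RZK'RZK$ and its complex conjugate. Hölder's inequality therefore gives

$$\|\nabla\Lambda\|\le2\|R\|^{1/2},\qquad|\nabla\partial_K\Lambda|\le8\min\big(\|R\|\,|K|,\ |R|\,\|K\|\big).\tag{28}$$

For $z\le2y_*$, we apply this to $Z=(z-H)/(z+y_*)$, where $\|R\|\le(z+y_*)/(z-y_*)$. For $z>2y_*$, we differentiate the series (5) and use

$$\|\nabla\operatorname{Tr}(PH)^n\|\le2ny_*^n,\qquad|\nabla\partial_K\operatorname{Tr}(PH)^n|\le4n^2y_*^n|K| .\tag{29}$$

Together, these show for all $z>1$ that

$$\|\nabla\Lambda_A(z)\|\le\frac{Cy_*^2}{z^{3/2}(z-y_*)^{1/2}},\qquad|\nabla\partial_K\Lambda_A(z)|\le\frac{Cy_*^2|K|}{z(z-y_*)} .\tag{30}$$

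The integral of the second bound diverges as $y_*\to1$. The key step is the following replacement, which is integrable uniformly in the spectrum. For $1<z\le2$, we claim that

$$|\nabla\partial_K\Lambda_A(z)|\le h_z\|K\|\qquad\text{with}\qquad\|h_z\|_2\le C\sqrt N\,(z-1)^{-7/8}.\tag{31}$$

Let $q=(z+1)/(z-1)$. Jacobi's identity for complementary minors reads

$$\det(z-H_A)=\det(z-H)\,\det[(z-H)^{-1}]_B .\tag{32}$$

Thus, up to a constant, $\Lambda_A(z)=\log\det Z_P$ for each of the two choices

$$(Z,P)=\Big(\frac{z-H}{z+1},\,P_A\Big)\qquad\text{and}\qquad(Z,P)=\Big(\frac{z-1}{z-H},\,P_B\Big).$$

Both matrices lie between $1/q$ and $1$, and their product is $1/q$. The two ranks add up to $D$. Hence, for at least one choice, $Z$ has at least $d=\operatorname{rank}P$ eigenvalues that are $\ge q^{-1/2}$. We fix this choice, which does not depend on $M$.

Let $Q=MQ_0M^T$ project onto eigenvectors for the $d$ largest eigenvalues of $Z$, and let $\theta_i$ be the eigenvalues of $Q_P$. Since $Z\ge q^{-1/2}Q$, the suitably ordered non-zero eigenvalues of $R$ satisfy

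$$R_i\le\min(q,\sqrt q/\theta_i).$$

It remains to count the small $\theta_i$. We show that

$$\langle\#\{i:\theta_i\le t\}\rangle\le16D\sqrt t .\tag{33}$$

Only $t<1$ needs a proof. The eigenvectors of (1) for $+y_1,\dots,+y_N$ can be taken to span a subspace that is isotropic for the bilinear form $u^Tv$. The same holds for $-y_1,\dots,-y_N$. As $Z$ is a monotone function of $H$, we can choose $Q$ with isotropic range if $d\le N$, and $1-Q$ with isotropic range if $d>N$. By the cosine–sine decomposition, $Q_P$ and $(1-Q)_{1-P}$ have the same eigenvalues in $[0,1)$. We may therefore assume $Q_0=WW^\dagger$, where $W$ is a $D\times d$ matrix with $W^\dagger W=1$ and $W^TW=0$.

The $\theta_i$ are then the squared singular values of $W^\dagger V$, where $V=G(G^TG)^{-1/2}$ and $G$ is a real standard Gaussian $D\times d$ matrix. By isotropy, $X=W^\dagger G$ is a square complex standard Gaussian matrix. For $g=\operatorname{Tr}(X^\dagger X+u^2)^{-1}$, Gaussian integration by parts gives $d-u^2\langle g\rangle=u^2\langle g^2\rangle$, so $\langle g\rangle\le\sqrt d/u$. On average, $X$ thus has at most $2u^2\langle g\rangle\le2u\sqrt d$ singular values in $[0,u]$.

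The event $\|G\|\le4\sqrt D$ is independent of $V$. Its probability is at least $1/2$, since $\langle\|G\|\rangle\le2\sqrt D$ [19]. On this event, $X$ has at least $\#\{i:\theta_i\le t\}$ singular values in $[0,4\sqrt{Dt}]$. This proves (33).

Consequently,

$$\langle|R|^2\rangle=\int_0^q2u\,\langle\#\{i:R_i>u\}\rangle\,\mathrm du\le32Dq^{1/4}\int_0^q\sqrt u\,\mathrm du\le CNq^{7/4}.$$

With $h_z=8|R|$, the claim (31) follows from (28).

For $\eta\in[0,1]$, we split $S_A=S_A^<+S_A^>$ with $S_A^<=\frac12\int_1^{1+\eta}\Lambda_A(z)\,\mathrm dz$. Integrating (30) and (31), we arrive at

$$\begin{gathered}\|\nabla S_A^>\|\le Cy_*^2,\qquad\|\nabla S_A^<\|\le Cy_*^2\sqrt\eta,\\ |\nabla\partial_KS_A|\le Cy_*^2\ell_\eta|K|+h\|K\|,\qquad\|h\|_2\le C\sqrt N\eta^{1/8},\end{gathered}\tag{34}$$

where $\ell_\eta=\log[6/(1+\eta-y_*)]$.

### 5.3. Comparison with the quadratic term

We choose $\eta=0$ if $1-y_*\ge\varepsilon$, and $\eta=\varepsilon^8$ otherwise. In the second case $y_*>1/2$. In both cases,

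$$\ell_\eta\le C\ell,\qquad\sqrt\eta\le\eta^{1/8}\le4\nu .$$

Let $I^>=S_A^>+S_B^>$. Differentiating (4), (5) and (17) gives

$$\nabla I_{AB}=\tfrac12[H,\operatorname{artanh}\widehat H],\qquad\nabla I^>=\tfrac12\Big[H,\operatorname{artanh}\frac{\widehat H}{1+\eta}\Big],\qquad\nabla I_2=\tfrac12[H,\widehat H].\tag{35}$$

We work in eigenbases of $H_A$ and $H_B$, with eigenvalues $a_i$ and $b_j$. A commutator $[H,\phi(\widehat H)]$ then has vanishing diagonal blocks, and its $AB$ block has the entries $H_{ij}(\phi(b_j)-\phi(a_i))$.

We start with the lower bound. Since $\operatorname{artanh}'\ge1$, Eq. (35) implies $\nabla I_{AB}\cdot\nabla I_2\ge|\nabla I_2|^2$ pointwise. The function $I_2$ is a linear combination of matrix elements of $M^{\otimes4}$. On this invariant space $0\le-\mathcal L\le8D$, by $\sum_aX_a^2=-(D-1)/2$ and the Cauchy–Schwarz inequality for the four tensor factors. Hence

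$$\|\nabla I_2\|_2^2\le\operatorname{Cov}(I_{AB},-\mathcal LI_2)\le\sqrt{8D\operatorname{Var}I_{AB}}\ \|\nabla I_2\|_2 .$$

The same spectral bound, together with (21) and (25), shows that

$$cN\nu^2\le\|\nabla I_2\|_2^2\le CN\nu^2 .\tag{36}$$

These two displays prove the lower bound in (22).

For the upper bound we assume $f\le1/2$, which is no restriction by symmetry. Let $\phi(x)=\operatorname{artanh}[x/(1+\eta)]$. If $|a_i|\le3/4$, then

$$|\phi(b_j)-\phi(a_i)|\le C\ell\,|b_j-a_i| .$$

Indeed, $\phi'$ is bounded on $[-7/8,7/8]$. For $|b_j|>7/8$ we have $|b_j-a_i|\ge1/8$, while $|\phi|\le\ell_\eta$ on $[-y_*,y_*]$.

Let $n$ be the number of indices with $|a_i|>3/4$. Each of the corresponding rows and columns contributes at most $\|\nabla I^>\|^2\le C$ to $|\nabla I^>|^2$. Therefore

$$|\nabla I^>|^2\le C\ell^2|\nabla I_2|^2+Cn .\tag{37}$$

We show that $\langle n\rangle\le CN\nu^2$, in two cases.

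*The case $f\le1/4$.* Here we use $n\le Cp_2(x_A^2)$. The ratios $w_\lambda=[N_A]_\lambda/[N]_\lambda$ satisfy $w_{(2)}\le Cf^4$ and $w_{(2)}-w_{(1,1)}\le Cf^3/N$. Thus (9) and $p_2=\chi_{(2)}-\chi_{(1,1)}$ give

$$\langle p_2(x_A^2)\rangle=w_{(2)}Nm_4+(w_{(2)}-w_{(1,1)})\chi_{(1,1)}(y^2)\le CN(f^4m_4+f^3m_2^2)\le CN\nu^2 .$$

*The case $1/4<f\le1/2$.* A unit eigenvector $v$ of $H_A$ with $|a_i|>3/4$ satisfies

$$v^\dagger HP_A^\circ Hv=a_i^2-f\,v^\dagger H^2v\ge\frac1{16}.$$

So $n\le256\,|HP_A^\circ H|^2$. Since $H^2$ is real symmetric, (6) gives

$$\langle|HP_A^\circ H|^2\rangle\le2\gamma(\operatorname{Tr}H^2)^2\le CNm_2^2\le CN\nu^2 .$$

Finally, (34) yields $|\nabla(I_{AB}-I^>)|\le C\sqrt{N\eta}\le C\sqrt N\nu$. With (36) and (37), we obtain $\|\nabla I_{AB}\|_2\le C\ell\sqrt N\nu$. The upper bound in (22) follows from (25).

By (34), the conditions (26) hold for $I_{AB}$ with $\alpha=Cy_*^2\ell$, $\beta=Cy_*^2$ and $\|h\|_2\le C\sqrt N\nu$. The criterion (27) then gives

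$$\mathrm d_{\rm G}(I_{AB})\le\frac{Cy_*^2\ell^2\sqrt N\nu}{N^{3/2}\nu^2}=\frac{C\ell^2}{N\varepsilon}.$$

This completes the proof of (23).

## 6. Fluctuations in the limit of large systems

From now on, we assume that $\mu_N$ converges weakly to a measure $\mu$ on $[-1,1]$. Atoms are allowed, also at $\pm1$. We treat a finite subsystem in subsection 6.1, extensive subsystems in subsection 6.2 and maximal degeneracy in subsection 6.3.

### 6.1. Subsystem $A$ of fixed size

**For fixed $N_A$ and $N\to\infty$, we have**

$$N\operatorname{Var}I_{AB}\to\frac{N_A}2\int\Big(\int_1^\infty\psi_z(x)\,\mathrm dz\Big)^2\mathrm d\mu(x),\qquad\psi_z(x)=\frac{(z^2-x^2)^{-1}}{\int(z^2-t^2)^{-1}\mathrm d\mu(t)}-1 .\tag{38}$$

The inner integral converges in $L^2(\mu)$. This follows from $|\psi_z|\le1/(z^2-1)$ and $\int\psi_z^2\,\mathrm d\mu=\int\psi_z(1+\psi_z)\,\mathrm d\mu\le1/(z^2-1)$.

In the proof, constants may depend on $N_A$. For a traceless matrix $T_0$, each entry of $T=MT_0M^T$ has mean zero and gradient at most $2\|T_0\|$. Applying (25) to its real and imaginary parts, and then to their squares, shows that

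$$\big\|\,|T_A|^2\big\|_2\le C\|T_0\|^2/N .\tag{39}$$

As $0\le N_A\log2-S_A\le|H_A|^2$, the entropy $S_A$ does not contribute to (38).

For $S_B$, we fix $\eta\in(0,1]$. Rotations inside $B$ leave $\Lambda_B$ unchanged, so $\nabla\Lambda_B$ has a vanishing $BB$ block and rank at most $4N_A$. Hence (25) and (30) give $N\operatorname{Var}S_B^<\le C\eta$.

For $z\ge1+\eta$, we use (32) with $A$ and $B$ exchanged:

$$\Lambda_B(z)=\text{const}+\log\det(1+T_A),\qquad T=\frac{(z-H)^{-1}}{\int(z-t)^{-1}\mathrm d\mu_N(t)}-1 .$$

Here $\operatorname{Tr}T=0$, $\|T\|\le2/(z-1)$ and $1+T\ge\eta/3$. By (39), replacing $\log\det(1+T_A)$ with $\operatorname{Tr}T_A$ changes $S_B^>$ by $\mathcal O_\eta(1/N)$ in $L^2$.

The part of $T$ that is odd in $H$ is antisymmetric and drops out of $\operatorname{Tr}T_A$. The even part is $\psi_z(H)$, formed with $\mu_N$. Let $\Psi_N$ be its integral over $z\ge1+\eta$. Eq. (6) gives

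$$\operatorname{Var}\Big(\frac12\operatorname{Tr}P_A\Psi_N(H)\Big)=\frac{\gamma D}2\int\Psi_N^2\,\mathrm d\mu_N .$$

We have $N\gamma D\to N_A$, and $\Psi_N$ converges uniformly on $[-1,1]$. Sending first $N\to\infty$ and then $\eta\to0$ proves (38).

If $x^2$ is not constant $\mu$-almost everywhere, then $\nu^2$ is of order $1/N$. In this case (22) shows that the limit (38) is positive, and (23) gives a Gaussian law with error $\mathcal O(N^{-1/2}\log^2N)$.

### 6.2. Subsystems proportional to $N$

Consider a fixed number of subsystems $A_1,\dots,A_L$, which may overlap. We assume $N_{A_i}/N\to f_i\in(0,1)$ and $N_{A_i\cap A_j}/N\to f_{ij}$. For $z>1$ and $f\in(0,1)$, define

$$X_{f,z}(x)=\frac{z-x-\zeta}{f(z-x)+(1-f)\zeta},\qquad\text{where }\zeta>0\text{ solves }\int X_{f,z}\,\mathrm d\mu=0 .\tag{40}$$

The integrand has a strictly negative derivative in $\zeta$. It is non-negative at $\zeta=z-1$ and non-positive at $\zeta=z+1$. Thus $\zeta\in[z-1,z+1]$ is unique, real analytic in $z$ and continuous in $(f,\mu)$.

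**Under these assumptions, the vector $(S_{A_i}-\langle S_{A_i}\rangle)_i$ converges in law, together with its covariance matrix, to a centred Gaussian vector with covariance**

$$\Sigma_{ij}=-\frac14\int_1^\infty\!\!\int_1^\infty\sum_\pm\log\Big[1-(f_{ij}-f_if_j)\int X_{f_i,z}(x)X_{f_j,w}(\pm x)\,\mathrm d\mu(x)\Big]\mathrm dz\,\mathrm dw .\tag{41}$$

The matrix $\Sigma$ may be singular. For a bipartition, with $f_A=f$, $f_B=1-f$ and $f_{AB}=0$, we obtain

$$\operatorname{Var}I_{AB}\to\Sigma_{AA}+\Sigma_{BB}+2\Sigma_{AB}.\tag{42}$$

By (22), this limit is positive unless $\mu=\delta_0$.

We first check that the logarithms are well defined. The function $X_{f,z}$ has mean zero and lies strictly between $-1/(1-f)$ and $1/f$. Hence $f(1-f)\int X_{f,z}^2\,\mathrm d\mu<1$. Also $(f_{ij}-f_if_j)^2\le f_i(1-f_i)f_j(1-f_j)$. By the Cauchy–Schwarz inequality, the integrand of (41) is therefore real analytic on $(1,\infty)^2$.

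We use the following case of real second order freeness [9], see also [8]. Let $X,X',Y,Y'$ be deterministic, traceless and uniformly bounded, with $Y,Y'$ real symmetric. Suppose that the normalised traces of all words in $X,X',X^T,X'^T$ converge, and likewise for $Y,Y'$. Denote the limits by $\operatorname{tr}$. Then, for Haar orthogonal $M$,

$$\operatorname{Cov}\big(\operatorname{Tr}(MXM^TY)^k,\operatorname{Tr}(MX'M^TY')^l\big)\to\delta_{kl}\,k\,(\operatorname{tr}YY')^k\big[(\operatorname{tr}XX')^k+(\operatorname{tr}XX'^T)^k\big].\tag{43}$$

To apply it, we form (40) with $\mu_N$ and $f=N_A/N$, so that $X_{f,z}(H)$ is exactly traceless. Its transpose is $X_{f,z}(-H)$. We have the factorisation

$$(z-H)P_A+\zeta(1-P_A)=\big[f(z-H)+(1-f)\zeta\big]\big[1+X_{f,z}(H)P_A^\circ\big].$$

The left side is block triangular, and the first factor on the right has a deterministic determinant. For $z\ge4$ we have $\|X_{f,z}(H)\|\le2/3$, and thus

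$$\Lambda_A(z)=\text{const}+\sum_{k\ge1}\frac{(-1)^{k-1}}k\operatorname{Tr}\big(X_{f,z}(H)P_A^\circ\big)^k .$$

By (25), the $k$th trace has standard deviation at most $Ck(2/3)^k$. We may therefore sum (43) term by term. This shows that $\frac14\operatorname{Cov}(\Lambda_{A_i}(z),\Lambda_{A_j}(w))$ converges to the integrand of (41), prefactor included, for $z,w\ge4$.

By (5), (25) and (29), this covariance is a power series in $1/z$ and $1/w$ with coefficients bounded by an absolute constant. Every subsequence thus has a further subsequence converging to an analytic function on $|z|,|w|>1$. By real analyticity, the limit agrees with the integrand of (41) on all of $(1,\infty)^2$.

Moreover, (25) and (30) bound the standard deviation of $\Lambda_A(z)$ by the integrable function $Cz^{-3/2}(z-1)^{-1/2}$. Dominated convergence now proves that the covariances converge to (41).

For a fixed linear combination $F=\sum_it_iS_{A_i}$, we apply (27) and (34) with $\eta=1$. This gives

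$$\mathrm d_{\rm G}(F)\le\frac{C(\sum_i|t_i|)^2}{N\operatorname{Var}F}.$$

So $F-\langle F\rangle$ is asymptotically Gaussian if its limiting variance is positive, and it tends to zero otherwise. The Cramér–Wold theorem completes the proof.

### 6.3. Maximal degeneracy

Let $y_k=y\in(0,1]$ for all $k$, and $N_A/N\to f\in(0,1)$. Then $X_{f,z}(\mp y)=\pm\xi$ for some $\xi>0$. Eliminating $\zeta$ from

$$\frac{z-x}\zeta=\frac{1+(1-f)X_{f,z}(x)}{1-fX_{f,z}(x)},\qquad x=\pm y,$$

gives $z/y=1/\xi+f(1-f)\xi$.

We use the effective fraction of [6],

$$f_y=\frac{1-\sqrt{1-4f(1-f)y^2}}2 .$$

The variable $t_z=\sqrt{f(1-f)}\,\xi\in(0,1)$ obeys $z=\sqrt{f_y(1-f_y)}\,(t_z+1/t_z)$, and it is the same for $A$ and $B$. In all three covariances in (42), the sum of logarithms equals $\log(1-t_z^2t_w^2)$. With $\vartheta=f_y/(1-f_y)$, we obtain

$$\lim\operatorname{Var}I_{AB}=\sum_{k\ge1}\frac1k\Big(\int_1^\infty t_z^{2k}\mathrm dz\Big)^2=\sum_{k\ge1}\frac{\vartheta^{2k}}k\Big(\frac{1-f_y}{2k-1}-\frac{f_y}{2k+1}\Big)^2 .$$

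In partial fractions, the coefficient of $\vartheta^{2k}$ is

$$\frac1k-\frac{2(1-f_y)}{2k-1}-\frac{2f_y}{2k+1}+\frac{2(1-f_y)^2}{(2k-1)^2}-\frac{2f_y^2}{(2k+1)^2}.$$

The first three terms together sum to $2f_y-2\log(1+\vartheta)$. The last two telescope to $2f_y^2$. In summary,

$$\lim_{N\to\infty}\operatorname{Var}I_{AB}=2\big[f_y+f_y^2+\log(1-f_y)\big].\tag{44}$$

At $y=1$ this is four times the variance of the entanglement entropy found in [3], as required by $I_{AB}=2S_A$.

Maximal degeneracy also shows that the power of $N\varepsilon$ in (23) is optimal. Take $y=1/2$ and keep $N_A=m$ fixed. Then $I_{AB}=2S_A+\text{const}$ by [6, Sec. 4.3], so that

$$I_{AB}=\text{const}-\sum_{i<j\le2m}J_{ij}^2+\mathcal O(|H_A|^4).$$

We write the first $2m$ rows of $M$ as $(G^TG)^{-1/2}G^T$. The central limit theorem then shows that the $\sqrt DJ_{ij}/y$ become independent standard Gaussians. Their moments stay bounded by iterating (25). Hence the standardised $-I_{AB}$ converges to a standardised chi-squared variable with $m(2m-1)$ degrees of freedom. By the Edgeworth expansion, this law is at distance at least $c/m$ from the normal law. On the other hand, $N\varepsilon\to m$ and $\ell=1+\log2$, so (23) is attained up to a constant.

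## 7. Summary and outlook

We have extended the analysis of [6] from the average mutual information to its distribution. Multiplication by a Gaussian matrix makes the diagonal blocks independent and acts diagonally on Schur polynomials. This gave the joint moments (11) and the exact variance (16).

The Gaussian approximation (23) requires no regularity of the spectrum. Its proof treats nearly pure modes by choosing, for each spectral parameter, the better conditioned of two complementary minors. The limit (41) covers overlapping extensive subsystems, so it also describes the fluctuations of the multipartite and the conditional mutual information.

Several questions remain. We have not determined the best power of the logarithm $\ell$ in (22) and (23). The optimality of (23) was shown for small subsystems, and we have not proved a matching lower bound at fixed $f$. The limits (38) and (41) come without error terms. Finally, it would be interesting to classify the limit laws when $N\varepsilon$ stays bounded, of which the chi-squared law above is one example.

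## References

[1] D. N. Page, Average entropy of a subsystem, *Phys. Rev. Lett.* **71** (1993) 1291.

[2] E. Bianchi, L. Hackl, M. Kieburg, M. Rigol and L. Vidmar, Volume-law entanglement entropy of typical pure quantum states, *PRX Quantum* **3** (2022) 030201.

[3] E. Bianchi, L. Hackl and M. Kieburg, The Page curve for fermionic Gaussian states, *Phys. Rev. B* **103** (2021) L241118.

[4] Y. Huang and L. Wei, Second-order statistics of fermionic Gaussian states, arXiv:2111.08216; Entropy fluctuation formulas of fermionic Gaussian states, arXiv:2211.16709.

[5] D. Bernard and L. Piroli, Entanglement distribution in the quantum symmetric simple exclusion process, *Phys. Rev. E* **104** (2021) 014146.

[6] L. Hackl, M. Kieburg and J. Maldonado, Average mutual information for random fermionic Gaussian quantum states, arXiv:2412.20244.

[7] M. Kieburg, P. J. Forrester and J. R. Ipsen, Multiplicative convolution of real asymmetric and real anti-symmetric matrices, *Adv. Pure Appl. Math.* **10** (2019) 467.

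[8] C. E. I. Redelmeier, Real second-order freeness and the asymptotic real second-order freeness of several real matrix models, *Int. Math. Res. Not.* (2014) 3353.

[9] J. A. Mingo and M. Popa, Real second order freeness and Haar orthogonal matrices, *J. Math. Phys.* **54** (2013) 051701.

[10] Z. Bao, K. Schnelli and Y. Xu, Central limit theorem for mesoscopic eigenvalue statistics of the free sum of matrices, arXiv:2001.07661.

[11] S. Berezin and A. I. Bufetov, On the rate of convergence in the central limit theorem for linear statistics of Gaussian, Laguerre, and Jacobi ensembles, arXiv:1904.09685.

[12] J. Angst, R. Herry, D. Malicet and G. Poly, Sharp total variation rates of convergence for fluctuations of linear statistics of β-ensembles, arXiv:2403.17211.

[13] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, *Probab. Theory Relat. Fields* **143** (2009) 1.

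[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd edn, Oxford University Press, 1995.

[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[16] A. Borodin, G. Olshanski and E. Strahov, Giambelli compatible point processes, *Adv. Appl. Math.* **37** (2006) 209.

[17] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[18] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012, Ch. 3.

[19] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces I*, North-Holland, 2001.
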